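\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

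\title{Forgetting Time of the $\ell_1$-RLS\\ After a Single Sign Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive least-squares (RLS) algorithm forgets a perturbation of its weights on the time scale of its memory $N=1/(1-\lambda)$. We ask whether its $\ell_1$-regularized version does the same. Two copies receive the same data, one sign in the zero attractor is flipped once, and we study the last time $T$ at which the signs of their weights differ. We consider $L\to\infty$ taps, at least a fixed fraction of them zero, independent white Gaussian regressors and noise, $L^{1+\epsilon}\le N\le L^{2-\epsilon}$, and bounded normalized regularization. The answer depends on one number $\theta$, proportional to the attractor gain times the effective number of zero taps. For fixed $\theta$, $T/N$ converges in law to the last jump time of an explicit self-exciting process. If $\theta\to\infty$ with $\theta^2$ at most a small multiple of $\log L$, then $T=N2^{(1/2+o(1))\theta^2}$ in probability. If $\theta$ grows as a power of $L$, then $T\ge\exp(L^c)$ with high probability for some $c>0$. This last case contains every tuning in our range at which the attractor changes the estimation error by a fixed fraction. A narrow saturation in place of the sign restores geometric forgetting in the natural weighted norm, for arbitrary data.
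\end{abstract}

\section{Introduction}

\IEEEPARstart{Z}{ero-attracting} adaptive filters are a standard tool for identifying sparse systems online. The $\ell_1$-RLS~\cite{EksiogluIET,EksiogluTanc} adds to the RLS update a term driven by the signs of the current weights. Existing analyses of such filters concern ensemble averages. They include a transient model of the zero-attracting LMS~\cite{Chen} and a steady-state model of the $\ell_0$-RLS~\cite{Das}. Gao \emph{et al.}~\cite{Gao} put the $\ell_1$-RLS in a concise form and modeled its first two moments. To do so, they took the weights to be Gaussian and replaced the time-averaged correlation matrix by its mean.

These models tell when the averages settle. They do not tell when an individual run stops depending on an earlier error. This matters when two devices must hold the same filter, as in backward-adaptive coding, or when a computation must be reproduced. For the RLS, errors are known to decay geometrically~\cite{Ljung}. For the $\ell_1$-RLS, the question seems not to have been raised.

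In this paper, we answer it for long filters with independent white Gaussian regressors, in the parameter range A2 stated below. A wrong sign perturbs all other taps through the fluctuations of the correlation matrix, which are the terms discarded in~\cite{Gao}, and thereby causes further wrong signs. We locate the threshold at which this chain reaction becomes long-lived and obtain the limit law of its duration near that threshold. Well above the threshold, it lasts for a time that is stretched exponential in the filter length. The threshold lies far below the regularization needed to affect the estimation error.

Long irregular transients in locally contracting systems are known in physics as stable chaos~\cite{Politi}. Sensitivity to a single spike~\cite{Monteforte} and square-root growth rates of the distance between trajectories~\cite{Vreeswijk} were found in neural network models, mainly by simulation and mean-field arguments. Our mechanism is of this kind. In optimization, worst-case bounds are known for the distance between two runs of the subgradient method~\cite{Bassily,Repro}, and disagreements between ReLU gates are studied in~\cite{Zhao}. We know of no earlier threshold, limit law or lower bound for the forgetting time of a zero-attracting filter.

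\textit{Notation:} The $i$-th entry of $\vx_n$ is $x_{n,i}$ or $[\vx_n]_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The function $\sat$ clips each entry to $[-1,1]$, and $\varphi_r$ is the density of $\mathcal N(0,r^2)$. The $\sigma$-field $\F_n$ is generated by the data up to time $n$. Constants $C$ may change from line to line.

\section{The Problem and $\ell_1$-RLS Algorithm}

Let $y_n=\vx_n^\top\vw^\star+z_n$ for $n\in\mathbb Z$, with $\vw^\star\in\mathbb R^L$. The noise is i.i.d.\ $\mathcal N(0,\sigma_z^2)$ and independent of the input. For $0<\lambda<1$, set
\[
N=\frac1{1-\lambda},\qquad \mPhi_n=\sum_{k\le n}\lambda^{n-k}\vx_k\vx_k^\top,\qquad \mP_n=\mPhi_n^{-1}.
\]
In the form given in~\cite{Gao}, the $\ell_1$-RLS with regularization parameter $\delta>0$ is
\begin{equation}\label{eq:alg}
\vw_n=\vw_{n-1}+(y_n-\vx_n^\top\vw_{n-1})\mP_n\vx_n-g\mP_n\vs_{n-1},\qquad \vs_n=\sgn\{\vw_n\},
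\end{equation}
with $g=\delta(1-\lambda)$. As observed there, $\vv_n=\mPhi_n(\vw_n-\vw^\star)$ satisfies
\begin{equation}\label{eq:v}
\vv_n=\lambda\vv_{n-1}+z_n\vx_n-g\vs_{n-1}.
\end{equation}

Run a second copy, marked by a prime, on the same data and with the same $\mP_n$. The vector $\vd_n=(\vv_n-\vv_n')/(2g)$ obeys
\begin{equation}\label{eq:d}
\vd_{n+1}=\lambda\vd_n-\tfrac12(\vs_n-\vs'_n),\qquad \vw_n-\vw_n'=2g\mP_n\vd_n .
\end{equation}
We take $\vd_1$ to be $\F_0$-measurable, so that $\vd_n$ is $\F_{n-1}$-measurable. By a \emph{single sign error} we mean that $\vw_0'=\vw_0$ and that one entry of $\vs_0'$ is flipped. Then $\pm\vd_1$ is a coordinate vector.

Tap $i$ has a \emph{disagreement} at time $n\ge1$ if $s_{n,i}\ne s'_{n,i}$. The \emph{forgetting time} is
\[
T=\sup\{n\ge1:\vs_n\ne\vs_n'\},\qquad \sup\emptyset=0 .
\]
After time $T$, the vector $\vd_n$ decays exactly as $\lambda^n$, as it always does for the RLS.

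We shall also use the following consequence of $\mP_{n+1}\preceq\mP_n/\lambda$. If $\vf_{n+1}=\lambda\vf_n-g\vh_n$, then $\mathcal E_n=\vf_n^\top\mP_n\vf_n$ satisfies
\begin{equation}\label{eq:energy}
\mathcal E_{n+1}\le\lambda\mathcal E_n-2g\vh_n^\top\mP_n\vf_n+\lambda^{-1}g^2\|\mP_n\|\|\vh_n\|^2 .
\end{equation}

\section{Forgetting Time Analysis of $\ell_1$-RLS}

For an input of variance $\sigma_x^2$, define
\begin{equation}\label{eq:theta}
\kappa=\frac{g\sqrt N}{\sigma_x\sigma_z},\qquad
L_0=\sum_{i=1}^L\exp\Big(-\frac{N\sigma_x^2(w_i^\star)^2}{\sigma_z^2}\Big),\qquad
\theta=\frac2\pi\,\frac{gL_0}{\sigma_x\sigma_z}.
\end{equation}
Here $\kappa$ is the normalized regularization and $L_0$ is the effective number of zero taps. The quantitative results use two assumptions.

A1: The $\vx_n$ are i.i.d.\ $\mathcal N(\mathbf 0,\sigma_x^2\mI)$. The first copy is the stationary RLS, with $\vs_n=\mathbf 0$, before an arbitrary deterministic time $-n_0\le-N$. From then on it follows~\eqref{eq:alg}.

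A2: For a fixed $\epsilon\in(0,1/2)$, we have $L^{1+\epsilon}\le N\le L^{2-\epsilon}$ and $\kappa\le1/\epsilon$, and at least $\epsilon L$ entries of $\vw^\star$ are zero.

Constants, and the meaning of ``large $L$'', depend only on $\epsilon$. No assumption is made on the distribution of the weights.

\subsection{Eventual Forgetting}

We first check that $T$ is finite. Let $Y_n=\|\mP_n\|\sum_i|[\mP_n\vx_n]_i|^{-1}$.

\begin{theorem}\label{th:finite}
Suppose that the input is stationary, that $\mPhi_n$ is finite and invertible, and that $\E\{\log^+Y_n\}<\infty$. Then $T<\infty$ almost surely. These conditions hold under A1 for all $L$, $\lambda$ and $g$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:d}, $\|\vd_n\|\le\|\vd_1\|+N\sqrt L$. It suffices to work on the event that this bound is at most a given constant $D$. Condition on the whole input and on the noise before time $n$. Then $\vw_n-\vw_n'$ is known, and $\vw_n$ is affine in $z_n$ with slope $\mP_n\vx_n$. Hence
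\begin{equation}\label{eq:leb}
\operatorname{Leb}\{z_n:\vs_n\ne\vs_n'\}\le2g\|\vd_n\|Y_n .
\end{equation}
With $Q(r)=\PP\{|z_0|>r\}$, the conditional probability of $T<n$ is therefore at least $\prod_{k\ge0}Q(gD\lambda^kY_{n+k})$. This product is positive because $\sum_k\lambda^kY_{n+k}<\infty$. It is stationary in $n$, so almost surely it does not tend to zero. L\'evy's zero--one law gives $T<\infty$.

Under A1 with $\sigma_x=1$, the matrix $\lambda^{-L-1}\mPhi_n$ dominates a Wishart matrix with $L+2$ degrees of freedom. Thus $\E\|\mP_n\|\le L\lambda^{-L-1}$. Moreover, $\mP_n\vx_n=\mP_{n-1}\vx_n/(\lambda+\vx_n^\top\mP_{n-1}\vx_n)$. Given $\F_{n-1}$, each entry of the numerator is Gaussian with standard deviation at least $1/\tr\mPhi_{n-1}$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Y}
\E\{Y_n^{1/4}\}\le C\lambda^{-1/4}L^{5/4}(1+L\lambda^{-L-1})^{1/2}(NL)^{1/4}.
\end{equation}
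This is finite, and it is at most $CL^3$ under A2.
\end{IEEEproof}

\subsection{Disagreement Rate Model}

We now assume A1 and A2. In all proofs, we rescale the data so that $\sigma_x=\sigma_z=1$. Set
\[
\vu_n=N\vw_n,\qquad \mA_n=N\mP_n,\qquad \alpha=\frac LN,\qquad p=\frac L{\sqrt N},\qquad M=\lceil L^{\epsilon/400}\rceil .
\]
For large $L$, we have $\alpha\le M^{-399}$ and $M^{199}\le p\le\sqrt L$. Note also that $pg=\kappa\alpha$. An entry of $\vu_n$ moves by about one unit per iteration, and about $p$ entries lie within one unit of zero.

A quantity is \emph{negligible} if it is at most $\exp(-L^c)$ for some $c>0$ and all large $L$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Adapting the notation of~\cite{EKY}, we write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le L^\eta Y$ w.o.p.\ for every $\eta>0$. Such statements are uniform in times, taps and parameters. By Markov's inequality, an event of negligible probability also has negligible conditional probability w.o.p. Appendix~\ref{app:basic} shows that
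\begin{equation}\label{eq:A}
\|\mA_n-\mI\|\prec\sqrt\alpha,\qquad [\mA_n]_{ij}\prec N^{-1/2}\quad(i\ne j).
\end{equation}

The analysis rests on four lemmas, which are proved in the appendices. The first bounds the number $\nu_n(r)=\#\{i:|u_{n,i}|\le r\}$ of taps near zero. The second bounds how often a given tap is there.

\begin{lemma}\label{lem:count}
We have $\nu_n(r)\prec1+pr$ for all $n$ if $r\ge1$, and for $n\ge0$ if $0\le r<1$.
\end{lemma}

\begin{lemma}\label{lem:tap}
For $L\le t\le N$ and $L^{-10}\le\ell\le1$,
\[
\sum_{k=n+1}^{n+t}\PP\{|u_{k,i}|\le\ell\mid\F_{k-1}\}\prec\ell\sqrt t .
\]
\end{lemma}

By~\eqref{eq:d}, tap $i$ disagrees when $u_{n,i}$ lies between $0$ and $2g[\mA_n\vd_n]_i$. We therefore introduce, for a unit vector $\vd$,
\[
H_n(r,\vd)=\sum_{i=1}^L\min\big\{\sqrt N|[\mA_n\vd]_i|,M\big\}\,\varphi_r(u_{n,i}).
\]

\begin{lemma}\label{lem:H}
For each $\vd$ as below, the following holds w.o.p.\ for all $r\in[M^{-4},M]$.

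(a) If $\vd$ is deterministic with at most $M$ nonzero entries, and $\kappa\le M^{-80}$, then $|H_n(r,\vd)-L_0/(\pi\sqrt N)|\le pM^{-3}$.

(b) If $\vd$ is $\F_m$-measurable and $N/(2M)\le n-m\le N$, then $H_n(r,\vd)\ge p/M$.
\end{lemma}

Call a disagreement \emph{narrow} if $|u_{n,i}|\le2gM\|\vd_n\|/\sqrt N$.

\begin{lemma}\label{lem:step}
Let $n\ge1$. Given $\F_{n-1}$, consider the expected number of narrow disagreements at time $n$ and the probability that there is at least one. On the event $0<\|\vd_n\|\le M$, both are w.o.p.\ equal to
\[
\frac{2g\|\vd_n\|}{\sqrt N}\bigg[\int_{M^{-4}}^M2\varphi_1(r)H_{n-1}\Big(r,\frac{\vd_n}{\|\vd_n\|}\Big)dr+O(pM^{-2})\bigg]+O(L^{-5}).
\]
\end{lemma}

In case (a), the resulting rate is about $\theta\|\vd_n\|/N$. A disagreement on a new tap adds $1$ to $\|\vd_n\|^2$, which otherwise decays as $\lambda^{2n}$. This identifies the limit process.

\subsection{Forgetting Time Near the Threshold}

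Let $V(t)$ start from $V(0)=1$, decay according to $\dot V=-2V$, and jump by $+1$ at rate $\theta\sqrt V$. Its jumps form a nonlinear Hawkes process in the sense of~\cite{BM}. Let $\T_\theta$ be the time of the last jump, or $0$ if there is none. Clearly, $\PP\{\T_\theta=0\}=e^{-\theta}$. The next statement is proved in Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
For every $\eta>0$ there is $C_\eta$ such that $\E\{\T_\theta\}\le C_\eta2^{\theta^2/2}e^{\eta\theta^2}$ for all $\theta>0$. As $\theta\to\infty$, $\theta^{-2}\log_2\T_\theta\to1/2$ in probability.
\end{proposition}

\begin{theorem}\label{th:law}
Assume A1 and A2. There is $c>0$ such that, for large $L$ and $\theta\le L^c$, the forgetting time after a single sign error satisfies
\[
\big|\PP\{T\le n\}-\PP\{\T_\theta\le n/N\}\big|\le L^{-c}
\]
for all integers $0\le n\le NL^c$. In particular, $\PP\{T=0\}=e^{-\theta}+O(L^{-c})$.
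\end{theorem}

\begin{IEEEproof}
Take $c$ small, $K=\lceil L^{5c}\rceil$ and $n_1=\lfloor NL^c\rfloor$. Let $\chi_0=1$, and let $\chi_n$ indicate a disagreement at time $n\ge1$. An \emph{accident} is a pair of simultaneous disagreements, or a disagreement on the support of $\vd_n$. Stop at time $2n_1$, at the $K$-th disagreement or at the first accident, whichever comes first.

Up to this time, $\vd_n$ has at most $K$ nonzero entries, each of the form $\pm\lambda^j$ with $j<2n_1$, and
\[
\|\vd_n\|^2=\sum_{0\le j<n}\lambda^{2(n-1-j)}\chi_j .
\]
There are at most $\exp(K^2)$ such vectors, and $\kappa\le C\theta/p\le M^{-80}$. For small $c$, Lemma~\ref{lem:H}(a) thus holds w.o.p.\ for all their directions and all times up to $2n_1$.

By~\eqref{eq:A}, every disagreement off the support is narrow w.o.p. One on the support requires $|u_{n,i}|\le4g\sqrt K$. By Lemma~\ref{lem:tap}, the conditional probabilities of the latter events sum to $O_\prec(KL^c(\kappa\sqrt K+L^{-9}))$, which is at most $L^{-3c}$ w.o.p. Lemma~\ref{lem:step} now gives
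\begin{equation}\label{eq:rate}
\PP\{\chi_n=1\mid\F_{n-1}\}=\frac\theta N\Big(\sum_{0\le j<n}\lambda^{2(n-1-j)}\chi_j\Big)^{1/2}+\mathrm{err}_n .
\end{equation}
The probability of two or more narrow disagreements is at most the difference between the two quantities in that lemma. Hence, w.o.p., the terms $|\mathrm{err}_n|$ and the conditional probabilities of accidents sum to at most $C(L^c\theta\sqrt KM^{-2}+L^{-3c})\le L^{-2c}$.

Let $\chi_n^*$ indicate a jump of $V$ in $((n-1)/N,n/N]$, with $\chi_0^*=1$. This sequence also satisfies~\eqref{eq:rate} until $K$ jumps have occurred or two have fallen in one slot. Its total error up to time $2n_1$, and the probability of such a double jump, are $O(L^{9c}/N)$. Furthermore, $\frac d{dt}\E V\le-2\E V+\theta\sqrt{\E V}$ gives $\E V\le\max\{1,\theta^2/4\}$. The expected number of jumps by time $2L^c$ is then at most $2L^{3c}$, so $K$ jumps occur with probability at most $2L^{-2c}$. A step-by-step maximal coupling therefore makes $\chi_n=\chi_n^*$ for all $n\le2n_1$, except with probability $O(L^{-2c})$.

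It remains to exclude later events. If there is no disagreement in $(n_1,2n_1]$, then $\|\vd_n\|\le2N\sqrt L\lambda^{n-n_1-1}$ until the next one. By~\eqref{eq:leb}, \eqref{eq:Y} and $\min\{1,r\}\le r^{1/4}$, such a quiet interval followed by a disagreement has negligible probability. The same holds for $V$, which ever jumps again from state $v$ with probability at most $\theta\sqrt v$.
\end{IEEEproof}

\subsection{Forgetting Time Above the Threshold}

For larger $\theta$, the same tap may disagree repeatedly and errors may cancel. We show that cancellations cannot stop the chain reaction, even for $\kappa$ of order one. The initial perturbation need not be sparse.

\begin{theorem}\label{th:long}
Assume A1, A2, $\theta\ge L^\epsilon$ and $1\le\|\vd_1\|\le e^L$. There is $c>0$ such that, for large $L$, with probability at least $1-L^{-c}$,
\[
T\ge\exp(L^c)\qquad\text{and}\qquad\|\vw_n-\vw_n'\|\ge\frac g{N\sigma_x^2}\quad\text{for all }1\le n\le\exp(L^c).
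\]
\end{theorem}

\begin{IEEEproof}
Write $V_n=\|\vd_n\|^2$. Let $K=\lceil L^{c_1}\rceil$, with $c_1>0$ so small that $K\le M^{1/20}$ and that Lemma~\ref{lem:H}(b) holds w.o.p.\ for any $\exp(K^3)$ vectors at once.

\emph{Step 1: There are no large jumps.} Suppose that $\min\{V_n,V_{n+1}\}\le3K$ and that $J\ge1$ taps disagree at time $n$. Then $V_n\le C(K+J)$ by~\eqref{eq:d}. The sum of $u_{n,i}^2$ over these taps is at most $\|2g\mA_n\vd_n\|^2\le Cg^2KJ$. Hence $J\le2\nu_n(Cg\sqrt K)$. Since $pg\sqrt K\le1$, Lemma~\ref{lem:count} gives $J\le K^{1/8}$ w.o.p. In particular, $V_n$ does not pass from above $2K$ to below $K$ in one iteration.

\emph{Step 2: Cancellations are rare.} Fix $m\ge1$, suppose that $1\le V_m\le2K$, and let $t=2\lceil N/M\rceil$. Stop at the first $n\ge m$ such that $V_n\ge3K$, or $8K$ instants in $[m,n)$ have had a disagreement, or $n=m+t$. By Step~1, at most $8K^{9/8}$ disagreements occur before stopping.

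Call tap $i$ \emph{heavy} at time $n$ if $|d_{n,i}|>1/4$. A heavy tap either was heavy at time $m$ or has disagreed since. Thus at most $K^2$ taps are ever heavy before stopping. By Lemma~\ref{lem:tap} with $\ell=4g\sqrt{3K}$, the conditional probabilities of disagreements on heavy taps sum to $O_\prec(K^{5/2}M^{-1/2})$, which is at most $M^{-1/4}$ w.o.p. With probability at least $1-2M^{-1/4}$ there is no such disagreement. By the martingale Chernoff bound, w.o.p.\ they occur at no more than $K^{1/8}$ instants.

By~\eqref{eq:d}, a disagreement on tap $i$ contributes at least $1-2|d_{n,i}|$ to $V_{n+1}-\lambda^2V_n$. Heavy taps therefore remove $O(K^{3/4})$ in total, while every other disagreement adds at least $1/2$. Also, $\lambda^{2t}=1-o(1)$. Hence $8K$ instants with a disagreement force $V_n\ge3K$. Moreover, $V_n\ge1/2$ until stopping, provided that $V_m\ge K$ or that no heavy tap disagrees.

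\emph{Step 3: Disagreements keep coming.} Before stopping, $\vd_n$ is the sum of $\lambda^{n-m}\vd_m$ and at most $K^2$ signed and discounted coordinate vectors. It thus belongs to a list of at most $\exp(K^3)$ vectors, each $\F_{m-1}$-measurable. Let $n\ge m+t/2$ precede the stopping time, with $V_n\ge1/2$. By Lemmas~\ref{lem:H}(b) and~\ref{lem:step}, the conditional probability of a disagreement at time $n$ is at least $\theta/(CNM)$. Over $t/2$ iterations, these probabilities would sum to at least $\theta/(CM^2)\ge M$. By the martingale Chernoff bound, the probability that this happens with fewer than $8K$ successes is negligible.

Consequently, from $V_m\in[K,2K]$ the sequence w.o.p.\ reaches $3K$ before falling below $1/2$. From $V_1\in[1,K]$ it does so with probability at least $1-3M^{-1/4}$. Combining this with Step~1 and a union bound over $m$, we obtain $V_n\ge1/2$ for all $n\le2\exp(L^c)$, with probability at least $1-L^{-c}$, if $c$ is small. The bound on the distance follows from~\eqref{eq:d} and~\eqref{eq:A}. The bound on $T$ follows from $\|\vd_n\|\le(e^L+N\sqrt L)\lambda^{n-T-1}$ for $n>T$.
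\end{IEEEproof}

\begin{corollary}\label{cor}
Assume A1 and A2, consider a single sign error, and let $L\to\infty$.

(i) $T/N$ is bounded in probability if $\theta$ is bounded, and tends to infinity in probability if $\theta\to\infty$.

(ii) If $\theta\to\infty$ and $\theta^2\le c\log_2L$, with $c$ as in Theorem~\ref{th:law}, then $T=N\,2^{(1/2+o(1))\theta^2}$ in probability.

(iii) If $\kappa$ is bounded away from zero, then $\PP\{T\ge\exp(L^{c'})\}\to1$ for some $c'>0$.
\end{corollary}

\begin{IEEEproof}
For $\theta\le L^c$, combine Theorem~\ref{th:law} with Proposition~\ref{prop:limit}. For $\theta>L^c$, apply Theorem~\ref{th:long} with $\min\{\epsilon,c\}$ in place of $\epsilon$, since A2 remains true when $\epsilon$ decreases. In case (iii), $\theta\ge(2/\pi)\epsilon\kappa p\ge L^{\epsilon/3}$ for large $L$, so Theorem~\ref{th:long} applies with $\epsilon/3$.
\end{IEEEproof}

\subsection{A Saturated Attractor}

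The effect disappears under the classical Moreau smoothing~\cite{Moreau} of the $\ell_1$-norm, at the scale of a single attractor step.

\begin{proposition}\label{prop:sat}
Consider arbitrary data with $\mPhi_n$ positive definite. Let $\tau_n\ge g\|\mP_n\|/(2\lambda)$ and $\mathcal E_n=(\vw_n-\vw_n')^\top\mPhi_n(\vw_n-\vw_n')$. If both copies replace $\sgn\{\cdot\}$ by $\sat\{\cdot/\tau_n\}$, then $\mathcal E_{n+1}\le\lambda\mathcal E_n$. If only one does, then $\mathcal E_{n+1}\le\lambda\mathcal E_n+9gL\tau_n$.
\end{proposition}

\begin{IEEEproof}
Use~\eqref{eq:energy} with $\vf_n=\vv_n-\vv_n'$ and $\vh_n=\vs_n-\vs_n'$. Its last term is at most $2g\tau_n\|\vh_n\|^2$. In the first case, $\vh_n^\top(\vw_n-\vw_n')\ge\tau_n\|\vh_n\|^2$. In the second, $\|\vh_n\|^2\le4L$ and, for all real $a$ and $b$,
\begin{equation}\label{eq:mono}
(\sgn\{a\}-\sat\{b/\tau\})(a-b)\ge-\tau/4 .
\end{equation}
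Both claims follow.
\end{IEEEproof}

\section{Discussion}

By~\eqref{eq:v}, the $\ell_1$-RLS lies within $gN\sqrt L\|\mP_n\|$ of the RLS. Under A1 and A2, this is $(\sqrt2+o(1))\kappa$ times the RLS error, in probability. The attractor can thus change the error by a fixed fraction only in case (iii) of Corollary~\ref{cor}. In contrast, $\theta$ is of order one already when $\kappa$ is of order $\sqrt N/L\to0$. Within our range, no tuning both improves on the RLS by a fixed fraction and forgets in polynomial time.

The effect does not contradict the moment model of~\cite{Gao}, because a persistent discrepancy between two runs can be much smaller than their estimation error. It is, however, invisible once $\mPhi_n$ is replaced by $\E\{\mPhi_n\}$. For a white input that matrix is diagonal, and a sign error then never leaves its own tap.

The remedy costs little accuracy. Take $\tau_n=g\|\mP_n\|/(2\lambda)$, and start the saturated and original filters from the same state. As long as $\mPhi_n$ stays within a constant factor of its mean, Proposition~\ref{prop:sat} bounds their squared distance by $O(\kappa^2/N)$ times the squared RLS error $L\sigma_z^2/(2N\sigma_x^2)$.

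Theorems~\ref{th:law} and~\ref{th:long} are asymptotic, their exponents are small and not optimized, and we report no simulations. They do not cover correlated or tapped-delay-line inputs. The sharp exponent $\theta^2/2$ is proved for the filter only in the range of Corollary~\ref{cor}(ii).

\section{Conclusion}

Under A1 and A2, the $\ell_1$-RLS forgets a sign error on the time scale of its forgetting factor exactly when $\theta$ stays bounded. We obtained the limit law of the forgetting time in that regime, and a stretched exponential lower bound when $\theta$ grows as a power of $L$. A narrow saturation of the attractor restores geometric forgetting.

\appendices

\section{Basic Estimates}\label{app:basic}

We write $O_\infty(Y)$ and $O_2(Y)$ for vectors whose maximum norm and Euclidean norm, respectively, are $O_\prec(Y)$. Factors $L^\eta$ with arbitrary $\eta>0$ are absorbed into $\prec$.

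Bernstein's inequality and a net of the unit sphere~\cite[Ch.~4]{Vershynin} give, for deterministic $0\le b_k\le\lambda^{n-k}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1N\sum_{k\le n}b_k(\vx_k\vx_k^\top-\mI)\Big\|\prec\sqrt\alpha .
\end{equation}
This proves the first part of~\eqref{eq:A}. Since $gN=\kappa\sqrt N$, \eqref{eq:v} gives $\vv_n=O_\infty(\sqrt N)$. Hence $\tilde\vu_n:=\vu_n-N\vw^\star=\mA_n\vv_n=O_2(\sqrt{LN})$.

Let the superscript $\circ$ delete the first entry of a vector. Let $\hat\mA_n$ be the matrix $\mA_n$ built from the $\vx_k^\circ$, and set $\va_n=N^{-1}\hat\mA_n\sum_{k\le n}\lambda^{n-k}x_{k,1}\vx_k^\circ$. Block inversion gives, for every $\vh$,
\begin{equation}\label{eq:schur}
[\mA_n\vh]_1=[\mA_n]_{11}(h_1-\va_n^\top\vh^\circ),\qquad(\mA_n\vh)^\circ=\hat\mA_n\vh^\circ-[\mA_n\vh]_1\va_n .
\end{equation}
Given all $\vx_k^\circ$ and $z_k$, the vector $\va_n$ is centered Gaussian with covariance at most $\hat\mA_n/N$. Therefore
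\begin{equation}\label{eq:iso}
\va_n^\top\vf\prec\|\vf\|/\sqrt N\quad\text{if $\vf$ is a function of the $\vx_k^\circ$ and $z_k$.}
\end{equation}
The same argument applies to every tap, which proves the second part of~\eqref{eq:A}.

Next, set $\vxi_n=\mA_{n-1}\vx_n$, $q_n=\lambda+\vx_n^\top\vxi_n/N$ and $\bar\vu_n=\vu_{n-1}-g\lambda^{-1}\mA_{n-1}\vs_{n-1}$. The matrix inversion lemma gives
\begin{equation}\label{eq:one}
\vu_n=\bar\vu_n+\frac{z_n-\vx_n^\top(\bar\vu_n/N-\vw^\star)}{q_n}\,\vxi_n,\qquad
\mA_n-\mA_{n-1}=\frac1{\lambda N}\Big(\mA_{n-1}-\frac{\vxi_n\vxi_n^\top}{q_n}\Big).
\end{equation}
The vector $\bar\vu_n$ is $\F_{n-1}$-measurable. Gaussian tail bounds given $\F_{n-1}$ show that $\vxi_n=\vx_n+O_\infty(\sqrt\alpha)$, $q_n=1+O_\prec(\alpha)$ and $\vx_n^\top(\bar\vu_n/N-\vw^\star)\prec\sqrt\alpha$. Also, $\bar\vu_n=\vu_{n-1}+O_2(\sqrt\alpha)$. Hence
\begin{equation}\label{eq:incr}
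\vu_n-\vu_{n-1}=z_n\vx_n+O_\infty(\sqrt\alpha).
\end{equation}

We have $q_n\ge\lambda$. Given $\F_{n-1}$, it has mean $\bar q_n=1+O_\prec(\alpha)$ and standard deviation $O_\prec(\sqrt L/N)$. By Cauchy--Schwarz, $\E\{\vx_n\vx_n^\top/q_n\mid\F_{n-1}\}$ is within $O_\prec(\sqrt L/N)$ of $\mI/\bar q_n$ in spectral norm. The drift of $\vu_n$ is thus
\begin{equation}\label{eq:drift}
\vbeta_n:=\E\{\vu_n-\vu_{n-1}\mid\F_{n-1}\}=-\mA_{n-1}\Big(\frac g\lambda\vs_{n-1}+\frac{\tilde\vu_{n-1}}{N\bar q_n}\Big)+O_2\Big(\frac\alpha{\sqrt N}\Big)=O_2(\sqrt\alpha).
\end{equation}
Likewise, for an $\F_{n-1}$-measurable unit vector $\vd$, the vector $(\mA_n-\mA_{n-1})\vd$ is $O_\infty(1/N)$ and its conditional mean is $O_2(\sqrt\alpha/N)$.

We now sum these increments and apply Azuma's inequality to each entry of their martingale parts, truncated at $L^\eta$ times the stated size. Truncation changes conditional means negligibly, since conditional second moments are polynomially bounded w.o.p. For $1\le t=n-m\le N$ and an $\F_m$-measurable unit vector $\vd$, we obtain
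\begin{align}
\vu_n&=\vu_m+\sum_{k=m+1}^nz_k\vx_k+O_\infty(\sqrt{\alpha t})+O_2(t\sqrt\alpha),\label{eq:ut}\\
\sqrt N(\mA_n-\mA_m)\vd&=O_\infty(\sqrt{t/N})+O_2(t\sqrt{\alpha/N}).\label{eq:At}
\end{align}

Finally, given $\F_{n-1}$ and $\vx_n$, the entry $u_{n,i}$ is Gaussian with standard deviation $|\xi_{n,i}|/q_n$. For a standard Gaussian $G$, we have $\E\min\{1,\ell/|G|\}\le C\ell\log(2/\ell)$ when $\ell\le1$. Thus, simultaneously for all $L^{-10}\le\ell\le1$,
\begin{equation}\label{eq:small}
\PP\{|u_{n,i}|\le\ell\mid\F_{n-1}\}\prec\ell .
\end{equation}
By~\eqref{eq:incr}, this probability is negligible unless $|u_{n-1,i}|\le L^\eta$.

\section{Proof of Lemma~\ref{lem:count}}

Fix an arbitrarily small $\zeta\in(0,\epsilon/10)$.

\emph{Case $r\ge1$.} We show that $\nu_n(r)\prec L^{4\zeta}pr$. This is trivial for $r\ge\sqrt NL^{-\zeta}$, and we descend by factors $L^\zeta$ in a bounded number of stages. Assume the bound for radii at least $rL^\zeta$. Let $t=\lfloor r^2L^{2\zeta}\rfloor\le N$, $m=n-t$ and $Z_i=\sum_{k=m+1}^nz_kx_{k,i}$. By~\eqref{eq:ut}, $|u_{n,i}|\le r$ implies $|u_{m,i}+Z_i|\le3r$, except for $O_\prec(\alpha t^2/r^2)$ taps. Note that $\alpha t^2/r^2\le L^{4\zeta}pr$.

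Given $\F_m$ and the noise, the $Z_i$ are independent Gaussians, with variance in $[t/2,2t]$ w.o.p. Each event $|u_{m,i}+Z_i|\le3r$ has probability at most $Cr/\sqrt t$. This probability is negligible unless $|u_{m,i}|\le L^\eta\sqrt t$, which holds for $O_\prec(L^{4\zeta}p\sqrt t)$ taps. Chernoff's bound completes the stage. As $\zeta$ is arbitrary, $\nu_n(r)\prec pr$.

\emph{Case $1/p\le r<1$.} Let $t=\lceil L^\zeta\rceil$ and $m=n-t\ge-n_0$. Iterating~\eqref{eq:v} gives the exact identity
\[
\vu_n=\vu_m+\mA_m\sum_{k=1}^t\lambda^{-k}(c_k\vx_{m+k}-g\vs_{m+k-1}),\qquad c_k=y_{m+k}-\vx_{m+k}^\top\vw_n .
\]
By~\eqref{eq:incr}, w.o.p.\ all taps that change sign during $[m,n]$ or end in $[-r,r]$ belong to $\mathcal I=\{i:|u_{m,i}|\le t^2\}$. The first case gives $|\mathcal I|\le pt^3$ w.o.p. By~\eqref{eq:A}, replacing each $\vs_{m+k-1}$ by $\vs_m$ changes the right-hand side by $O_\infty(gt(1+\alpha t^3))$. As $g=\kappa\alpha/p$, each entry changes by at most $r$ w.o.p.

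Writing $\vw_n=\vw_m+(\vu_n-\vu_m)/N$ shows that $c_k=z_{m+k}+O_\prec(\sqrt\alpha+\alpha t)$. Hence, w.o.p., $(c_k)$ lies in $[-t,t]^t$ and has norm at least $2$. Round it to the grid $L^{-3}\mathbb Z^t$, which again changes each entry by at most $r$. There are at most $L^{4t}$ relevant grid points.

For a fixed grid point of norm at least $1$, the resulting vector is Gaussian given $\F_m$, with covariance at least $\mI/2$. The probability that $j$ specified entries lie in $[-3r,3r]$ is at most $(Cr)^j$. Take $j=\lceil t^4pr\rceil\ge t^4$. Up to a negligible term,
\[
\PP\{\nu_n(r)\ge j\}\le L^{4t}(Cpt^3r/j)^j\le L^{4t}(C/t)^j,
\]
which is negligible. This proves the second case. Smaller radii follow by monotonicity.

\section{Proof of Lemma~\ref{lem:tap}}

Take $i=1$. The main task is to bound the drift of this single tap, for which the Euclidean bound in~\eqref{eq:drift} is too weak. We use a leave-one-out comparison, a device familiar from high-dimensional regression~\cite{ElKaroui}.

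Let hats denote the $\ell_1$-RLS with regressors $\vx_n^\circ$, system $\vw^{\star\circ}$, noise $z_n$ and the same switch-on time. Set $\vf_n=\vv_n^\circ-\hat\vv_n$, and let $\mathcal J_n$ be the set of taps on which $\vs_n^\circ$ and $\hat\vs_n$ differ. By~\eqref{eq:v} and~\eqref{eq:schur},
\[
\vf_{n+1}=\lambda\vf_n-g(\vs_n^\circ-\hat\vs_n),\qquad\vu_n^\circ-\hat\vu_n=\hat\mA_n\vf_n-\tilde u_{n,1}\va_n .
\]
Suppose that $\tilde u_{n,1}\prec B\sqrt N$ uniformly in $n$, for some deterministic $B\ge1$. This is true for $B=\sqrt L$. With $r=BL^\eta$, \eqref{eq:iso} gives $\|\tilde u_{n,1}\va_n\|_\infty\le r/2$ w.o.p. For $j\in\mathcal J_n$ we then have $s_{n,j}[\hat\mA_n\vf_n]_j\ge|u_{n,j}|-r/2$. Applying~\eqref{eq:energy} to $\mathcal E_n=\vf_n^\top\hat\mA_n\vf_n$ yields
\[
\mathcal E_{n+1}\le\lambda\mathcal E_n-4g\sum_{j\in\mathcal J_n}(|u_{n,j}|-r)\le\lambda\mathcal E_n-4gr\big(|\mathcal J_n|-2\nu_n(2r)\big).
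\]
Iterate this over $\lceil N^2\rceil$ steps. The initial term is negligible because $\|\vf_n\|_\infty\le2gN$ always. By Lemma~\ref{lem:count} and $gNp=\kappa L$,
\begin{equation}\label{eq:loo}
\|\vf_n\|\prec B\sqrt L,\qquad\sum_{n-N\le k<n}|\mathcal J_k|\prec NpB .
\end{equation}
Since $\|\va_n\|\prec\sqrt\alpha$, \eqref{eq:schur} and~\eqref{eq:iso} give
\[
\tilde u_{n,1}=[\mA_n]_{11}(v_{n,1}-\va_n^\top\hat\vv_n-\va_n^\top\vf_n)\prec(1+\alpha B)\sqrt N .
\]
Thus $B$ can be replaced by $1+\alpha B$. After a bounded number of repetitions, we may take $B=1$.

The same two formulas, together with $\tilde\vu_n^\circ=\hat\mA_n\hat\vv_n+\hat\mA_n\vf_n-\tilde u_{n,1}\va_n$, now give
\[
[\mA_n\tilde\vu_n]_1\prec\sqrt N,\qquad[\mA_n\vs_n]_1\prec1+|\mathcal J_n|/\sqrt N .
\]
By~\eqref{eq:drift} and~\eqref{eq:loo}, for $L\le t\le N$,
\begin{equation}\label{eq:tv}
\sum_{k=n+1}^{n+t}|\beta_{k,1}|\prec t/\sqrt N+p\le2\sqrt t .
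\end{equation}

We conclude with a discrete Tanaka argument. Let $r=L^\eta$, $F(u)=\sqrt{u^2+r^2}$ and
\[
R_k=F(u_{k,1})-F(u_{k-1,1})-F'(u_{k-1,1})(u_{k,1}-u_{k-1,1})\ge0 .
\]
As $|F'|\le1$, \eqref{eq:tv} and Azuma's inequality give $\sum_{k=n+1}^{n+t}R_k\prec\sqrt t$. If $|u_{k-1,1}|\le r$ and $|z_kx_{k,1}|\ge2$, then $R_k\ge1/(Cr)$ by~\eqref{eq:incr} and convexity. The event $|z_kx_{k,1}|\ge2$ is independent of $\F_{k-1}$ and has fixed positive probability. By the martingale Chernoff bound, the number of $k$ with $|u_{k-1,1}|\le r$ is therefore $O_\prec(r\sqrt t)$. Summing~\eqref{eq:small} over these $k$ proves the lemma.

\section{Proof of Lemma~\ref{lem:H}}

We first go back in time to enlarge the radius $r$. At a large radius, we compare the filter with one whose taps are decoupled. All estimates extend from a polynomial grid of radii to all radii, since the functions involved have polynomial Lipschitz constants in $r$.

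\emph{Step 1: Enlarging the radius.} Let $M^4\le t\le NM^{-68}$ and $M^{-6}\sqrt t\le r\le\sqrt t$. Put $Z_i=\sum_{k=n-t+1}^nz_kx_{k,i}$ and $S=\sum_{k=n-t+1}^nz_k^2$. In $H_n(r,\vd)$, replace $\mA_n$ by $\mA_{n-t}$ and $u_{n,i}$ by $u_{n-t,i}+Z_i$. Only taps within $L^\eta\sqrt t$ of zero at time $n$ or $n-t$ contribute non-negligibly. There are $O_\prec(p\sqrt t)$ of them by Lemma~\ref{lem:count}. Using $\varphi_r\le1/r$, $|\varphi_r'|\le1/r^2$, \eqref{eq:ut}, \eqref{eq:At} and Cauchy--Schwarz, the change is
\[
O_\prec\Big(\frac{M^{13}}{\sqrt t}\Big[p\sqrt t\big(\sqrt\alpha+\sqrt{t/N}\big)+\big(p\sqrt t\,\alpha t\big)^{1/2}\Big]\Big)
=O_\prec\big(M^{13}p[\sqrt\alpha+(t/N)^{1/4}]\big).
\]
Given $\F_{n-t}$ and the noise, the new sum has independent terms and mean $H_{n-t}(\sqrt{r^2+S},\vd)$. By Hoeffding's inequality, it deviates from this mean by $O_\prec(M^7\sqrt p)$. Hence
\[
H_n(r,\vd)=H_{n-t}(\sqrt{r^2+S},\vd)+O_\prec(pM^{-4}).
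\]
Apply this successively with $t=M^4,M^8,\ldots$, as long as $t\le NM^{-68}$. The number of stages is bounded, and after each one the squared radius lies in $[t/2,2t]$ w.o.p. In total we go back by at most $2NM^{-68}$ iterations.

After renaming the time, it remains to estimate $H_n(R,\vd)$ for $M^{-73}\le R^2/N\le M^{-67}$. In case (b), $t:=n-m$ now lies in $[N/(3M),N]$. In case (a), we set $t=\lceil N^2\rceil$ and $m=n-t$.

\emph{Step 2: Decoupling the taps.} For $k>m$, let $\omega_k=\vx_k^\top\vd$, let $\omega_k'$ be new independent standard Gaussians, and set $\check\vx_k=\vx_k+(\omega_k'-\omega_k)\vd$. For $k\le m$, set $\check\vx_k=\vx_k$. The sequence $(\check\vx_k,z_k)$ has the same law as $(\vx_k,z_k)$, and it is independent of the $\omega_k$.

Define $\check\vv_k$ by~\eqref{eq:v} with input $\check\vx_k$ and the same switch-on time, using $\check\vu_k=N\vw^\star+\check\vv_k$ and $\check\vs_k=\sat\{\lambda\check\vu_k/g\}$. Given the noise, the entries of $\check\vv_n$ are independent. Let
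\[
\vf_k=\vv_k-\check\vv_k-\vd\sum_{m<j\le k}\lambda^{k-j}z_j(\omega_j-\omega_j').
\]
Then $\vf_{k+1}=\lambda\vf_k-g(\vs_k-\check\vs_k)$. The scalar sum is $O_\prec(\sqrt N)$ and $(\mA_k-\mI)\vv_k=O_2(L)$, so $\vu_k-\check\vu_k=\vf_k+O_2(L)$. By~\eqref{eq:mono},
\[
\|\vf_{k+1}\|^2\le\lambda\|\vf_k\|^2+O_\prec(gL^{3/2}).
\]
Iterating over $\lceil N^2\rceil$ steps from $\|\vf_k\|_\infty\le2gN$ gives
\begin{equation}\label{eq:dec1}
\vu_n=\check\vu_n+O_2(\alpha^{1/4}\sqrt{LN}).
\end{equation}

Next, $\mA_n\vd=(2\mI-\mPhi_n/N)\vd+O_2(\alpha)$ by~\eqref{eq:cov}. Substitute $\vx_k=\check\vx_k+(\omega_k-\omega_k')\vd$ and use $N^{-1}\sum_{k=m+1}^n\lambda^{n-k}\omega_k(\omega_k-\omega_k')=1-\lambda^t+O_\prec(N^{-1/2})$. This gives
\[
\sqrt N\mA_n\vd=\mathbf b-\frac1{\sqrt N}\sum_{k=m+1}^n\lambda^{n-k}\omega_k\check\vx_k+O_2(\sqrt{\alpha L}),\qquad
\mathbf b=\sqrt N\big[(1+\lambda^t)\mI-\lambda^t\mPhi_m/N\big]\vd .
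\]
Given $(\check\vx_k,z_k)$, the vector $\mathbf b$ is known and the middle term is Gaussian. By~\eqref{eq:cov}, its covariance $\mathbf C$ satisfies $\|\mathbf C-\rho^2\mI\|\prec\sqrt\alpha$, where $\rho^2=(1-\lambda^{2t})/(1+\lambda)$. Since $\|\mathbf C^{1/2}-\rho\mI\|\le\|\mathbf C-\rho^2\mI\|^{1/2}$,
\begin{equation}\label{eq:dec2}
\sqrt N\mA_n\vd=\mathbf b+\rho\mathbf G+O_2(\alpha^{1/4}\sqrt L),
\end{equation}
with $\mathbf G$ standard Gaussian and independent of $(\check\vx_k,z_k)$.

\emph{Step 3: Evaluation.} Dropping the error terms of~\eqref{eq:dec1} and~\eqref{eq:dec2} changes $H_n(R,\vd)$ by $O_\prec(p\alpha^{1/4}MN/R^2)$. By Hoeffding's inequality, averaging over $\mathbf G$ changes it by $O_\prec(M\sqrt L/R)$. Both errors are $O_\prec(pM^{-4})$, so
\begin{equation}\label{eq:macro}
H_n(R,\vd)=\sum_i\E_G\big\{\min(|b_i+\rho G|,M)\big\}\,\varphi_R(\check u_{n,i})+O_\prec(pM^{-4}).
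\end{equation}
Let $W_i=\sum_{k\le n}\lambda^{n-k}z_k\check x_{k,i}$. Given the noise, these are independent centered Gaussians of variance $N/2+O_\prec(\sqrt N)$. Hence
\begin{equation}\label{eq:dens}
\E\{\varphi_R(Nw_i^\star+W_i)\mid(z_k)\}=(\pi N)^{-1/2}\big[e^{-N(w_i^\star)^2}+O_\prec(M^{-67})\big].
\end{equation}

In case (a), $b_i$ is negligible off the support of $\vd$, and so is $\rho^2-1/2$. The expectation in~\eqref{eq:macro} is then $\pi^{-1/2}$ up to a negligible error. The support contributes at most $M^2/R\le pM^{-4}$. Since $|\check v_{n,i}-W_i|\le\kappa\sqrt N$, replacing $\check v_{n,i}$ by $W_i$ costs at most $p\kappa M^{74}\le pM^{-4}$. Hoeffding's inequality and~\eqref{eq:dens} give $H_n(R,\vd)=L_0/(\pi\sqrt N)+O_\prec(pM^{-4})$.

In case (b), the expectation in~\eqref{eq:macro} is at least $\rho/C\ge1/(C\sqrt M)$, whatever $b_i$ is. On a zero tap, the attractor only shrinks: $|\lambda\check v_{k,i}-g\check s_{k,i}|\le\lambda|\check v_{k,i}|$. For a centered Gaussian $Z$, the law of $|a+Z|$ is stochastically increasing in $|a|$. By induction from the switch-on time, $|\check v_{n,i}|$ is thus stochastically smaller than $|W_i|$ given the noise. Therefore~\eqref{eq:dens} bounds the conditional mean of $\varphi_R(\check u_{n,i})$ from below on at least $\epsilon L$ taps. Hoeffding's inequality gives $H_n(R,\vd)\ge p/(C\sqrt M)$ w.o.p. Together with Step~1, this proves both claims.

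\section{Proof of Lemma~\ref{lem:step}}

Let $\ell=2gM\|\vd_n\|/\sqrt N\le1/L$ and $\vd=\vd_n/\|\vd_n\|$. If $\ell<L^{-10}$, all quantities are $O(L^{-5})$ by~\eqref{eq:small}, so assume $\ell\ge L^{-10}$. Only the $O_\prec(p)$ taps with $|u_{n-1,i}|\le L^\eta$ contribute non-negligibly, and the event $|x_{n,i}|>M$ has negligible probability.

Call a narrow disagreement \emph{exceptional} if $|x_{n,i}|<M^{-4}$ or $|\bar u_{n,i}|<M^{-4}$. By~\eqref{eq:incr} and the estimate of $\bar\vu_n$ preceding it, this forces $|u_{n-1,i}|\le L^\eta M^{-4}$ w.o.p. By Lemma~\ref{lem:count} and~\eqref{eq:small}, the conditional expected number of exceptional disagreements is $O_\prec(p\ell M^{-4})$.

Now condition on $\F_{n-1}$ and $\vx_n$. A narrow disagreement on tap $i$ means that $u_{n,i}$ falls in a known subinterval of $[-\ell,\ell]$. By~\eqref{eq:At}, its length is
\[
\frac\ell M\min\{\sqrt N|[\mA_n\vd]_i|,M\}=\frac\ell M\Big[\min\{\sqrt N|[\mA_{n-1}\vd]_i|,M\}+O_\prec(N^{-1/2})\Big].
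\]
By~\eqref{eq:one}, $u_{n,i}$ is Gaussian with mean $u_{n-1,i}+O_\prec(\sqrt\alpha)$ and standard deviation $|x_{n,i}|+O_\prec(\sqrt\alpha)$. If $|x_{n,i}|\ge M^{-4}$, its density on the interval is $\varphi_{|x_{n,i}|}(u_{n-1,i})+O_\prec(M^8\sqrt\alpha)$. Averaging over $\vx_n$ and summing over taps gives the stated expected number, with error $O_\prec(p\ell M^{-4})$.

It remains to bound pairs of non-exceptional narrow disagreements. If taps $i\ne j$ both have one, then~\eqref{eq:one} implies
\[
\bar u_{n,i}\xi_{n,j}-\bar u_{n,j}\xi_{n,i}=u_{n,i}\xi_{n,j}-u_{n,j}\xi_{n,i}\prec\ell .
\]
Given $\F_{n-1}$, the left-hand side depends only on $\vx_n$, and it is Gaussian with standard deviation at least $M^{-4}/2$. This constraint thus has probability $O_\prec(\ell M^4)$. Given $\vx_n$ as well, the disagreement on tap $i$ has probability at most $C\ell M^4$. The expected number of pairs is therefore $O_\prec(p^2\ell^2M^8)=O_\prec(p\ell M^{-4})$. Bonferroni's inequality completes the proof.

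\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

The generator of $V$ is $\mathcal Lf(v)=-2vf'(v)+\theta\sqrt v\,[f(v+1)-f(v)]$. For $0<r<1/4$, let $\psi(r)$ be the positive root of $2\sqrt r\,\psi=1-e^{-\psi}$, and set $\psi(r)=0$ for $r\ge1/4$. This function is nonincreasing and satisfies $e^{-\psi}\le2\sqrt r$. Integrating its inverse gives
\begin{equation}\label{eq:log2}
\int_0^\infty\psi(r)\,dr=\frac14\int_0^\infty\frac{(1-e^{-x})^2}{x^2}\,dx=\frac12\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=\frac{\ln2}2 .
\end{equation}
For a nonincreasing function $h\ge0$, let $f(v)=\exp(-\int_0^vh(x/\theta^2)\,dx)$. With $r=v/\theta^2$ and $\bar h=\int_v^{v+1}h(x/\theta^2)\,dx\le h(r)$,
\begin{equation}\label{eq:gen}
\mathcal Lf(v)=\theta\sqrt v\,f(v)\big[2\sqrt r\,h(r)-1+e^{-\bar h}\big].
\end{equation}

\emph{Upper bound.} Take $h=\psi+\eta$. The bracket is at least $2\sqrt r\,\eta-e^{-\psi}(1-e^{-\eta})\ge2\sqrt r(\eta-1+e^{-\eta})$. Thus $\mathcal Lf\ge vf/C_\eta$. Let $\Theta=\max\{\theta,2\}$. Since $0\le f\le1$, Dynkin's formula and~\eqref{eq:log2} give
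\[
\E\int_0^\infty V\,\mathbf 1\{V\le\Theta^2\}\,dt\le C_\eta2^{\theta^2/2}e^{\eta\theta^2}.
\]
The function $F(v)=(v-\Theta^2/2)^+$ vanishes at $1$. It satisfies $\mathcal LF\le2v$ for $v\le\Theta^2$ and $\mathcal LF\le-v$ for $v>\Theta^2$. Hence $\E\int_0^\infty V\,dt$ is at most three times the above bound.

If $\mathcal N$ is the number of jumps, then $\int_0^\infty V\,dt=(1+\mathcal N)/2$. From state $v$, the waiting time $W$ to the next jump satisfies, with $a=\theta\sqrt v$,
\[
\PP\{t<W<\infty\}=e^{-a}(e^{ae^{-t}}-1)\le e^{-t}
\]
by convexity. So $\E\{W;W<\infty\}\le1$, and $\E\{\T_\theta\}\le1+\E\{\mathcal N\}$. This proves the first claim. Markov's inequality gives the upper half of the second.

\emph{Lower bound.} Take $h=\min\{1/\eta,(1-\eta)\psi\}$ with $\eta<1/8$. This function is Lipschitz, so $\bar h=h(r)+O(\theta^{-2})$ for fixed $\eta$. On $[0,1/4-\eta]$, the function $2\sqrt r\,h-1+e^{-h}$ is continuous and negative, because $0<h<\psi$. For large $\theta$, \eqref{eq:gen} then shows that $f(V)$ is a supermartingale until $V$ exceeds $v_+=(1/4-\eta)\theta^2$. If the jumps cease, $f(V)\to1$. From state $v$, they therefore cease before $V$ exceeds $v_+$ with probability at most $f(v)$.

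From $v=1$ this bound is $e^{-1/\eta}$. From $v_-=(1/4-2\eta)\theta^2$ it is $2^{-(1/2-\gamma_\eta)\theta^2}$, where $\gamma_\eta\to0$ as $\eta\to0$ by~\eqref{eq:log2}. The process moves down continuously, and each descent from $v_+$ to $v_-$ takes time at least $2\eta$. By the strong Markov property, with probability at least $1-e^{-1/\eta}-o(1)$, at least $2^{(1/2-\gamma_\eta-\eta)\theta^2}$ descents occur before $\T_\theta$. Letting $\eta\to0$ completes the proof.

\end{document}
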